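# The Power of a Few Preemptions in Stochastic Online Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with independent random processing times, whose squared coefficients of variation are at most $\Delta$, arrive over time at identical parallel machines. The goal is to minimize the expected total weighted completion time. We ask how close a policy can come to the preemptive optimum if it may interrupt each job at most $k$ times. With $\lambda=(1+\Delta)^{1/(k+1)}$, the best possible guarantee is $\Theta(\lambda/\min\{k+1,1+\ln\lambda\}^2)$, uniformly in $k$ and $\Delta$. It is attained, even against the optimum in hindsight, by a randomized online policy that knows only $\Delta$ and the means of the distributions. Against this benchmark, we also determine the best guarantee to within an additive 1 for $k=0$ and, in the absence of release dates, its exact limit as $k\to\infty$ with $\lambda$ fixed.

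## 1 Introduction

A set $N$ of $n$ jobs is to be scheduled on $m$ identical machines. Job $j$ has a weight $w_j>0$, a release date $r_j\ge0$, and a random processing time $P_j>0$ with mean $\mu_j$ and variance at most $\Delta\mu_j^2$. Processing times are independent unless we say otherwise. A policy is *nonanticipative* if it learns about $P_j$ only by processing $j$. It is *online* if, in addition, it knows nothing of $j$ before time $r_j$. The objective is to minimize $E[\sum_j w_jC_j]$, where $C_j$ is the completion time of $j$. We write $D:=1+\Delta$.

Two versions of this problem have been studied. In the first, neither the policy nor the benchmark may preempt. Möhring, Schulz, and Uetz (1999) gave the first approximation results, and Megow, Uetz, and Vredeveld (2006) gave online policies. Schulz (2008) obtained the guarantee $2+\Delta$ with a randomized online policy, RSOS, that needs only the means; Jäger (2022) carried this approach to unrelated machines. Without release dates, von Aspern, Schulz, and Vairo (2026) proved a guarantee of $O(\sqrt\Delta)$. In the second version, both sides may preempt at will. Here Megow and Vredeveld (2014) achieve a guarantee of 2 with a policy that uses the full distributions.

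Schulz (2008, Section 5) proposed a link between the two versions. He remarked that his linear programming relaxation is also valid under preemption, so that simple policies based on means approximate the preemptive optimum. As we show in Section 2, the relaxation is not valid there for any $\Delta>0$. (His theorems do not depend on the remark.) The question behind the remark remains: how much preemption, and how much knowledge of the distributions, does it take to compete with preemptive schedules?

Call a nonanticipative policy *$k$-preemptive* if, in every realization, it processes each job in at most $k+1$ uninterrupted intervals. Let OPT be the expected value of an optimal preemptive schedule chosen *in hindsight*, with all processing times known and migration allowed. No policy costs less than OPT. Let $\rho(k,\Delta)$ be the infimum of the guarantees relative to OPT that randomized online $k$-preemptive policies can achieve. Define $\rho_0(k,\Delta)$ in the same way for instances with all $r_j=0$. With
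$$\lambda:=D^{1/(k+1)},\qquad H:=\min\{k+1,\;1+\ln\lambda\},$$
our main result is that, for all $k\ge0$ and $\Delta\ge0$,
$$\frac{\lambda}{7H^2}\;\le\;\rho_0(k,\Delta)\;\le\;\rho(k,\Delta)\;\le\;\frac{70\,\lambda}{H^2}.$$

Thus one preemption per job brings the guarantee from order $\Delta$ to order $\sqrt\Delta$, and two bring it to order $\Delta^{1/3}$. A constant guarantee is possible exactly when $k+1=\Omega(\log D)$. The upper bound is achieved without migration, from $\Delta$ and the means alone. The lower bound holds for every $m$, for identically distributed jobs of unit weight, and for off-line policies that know the distribution. Up to a factor of 2, it also holds against the best nonanticipative preemptive policy. In the worst case, therefore, knowing more than the means is worth only a constant factor.

Two regimes admit sharper answers. For $k=0$ we have $\kappa\le\rho(0,\Delta)\le\kappa+1$, where
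$$\kappa:=\begin{cases}\big(1-\sqrt{\Delta/3}\big)^{-1}&\text{if }\Delta\le1/3,\\[2pt] \tfrac98(1+\Delta)&\text{if }\Delta\ge1/3.\end{cases}$$
If $k\to\infty$ with $\lambda>1$ fixed, then $\rho_0(k,\Delta)$ converges to
$$\Psi(\lambda):=\frac{2(\lambda-1)^2}{\lambda\ln^2\lambda}.$$
Table 1 places these results next to earlier ones.

**Table 1.** Performance guarantees on identical machines. All rows but the second concern online policies and general release dates.

| Preemptions per job | Benchmark | Information | Guarantee | Reference |
|---|---|---|---|---|
| 0 | nonpreemptive policy | means | $2+\Delta$ | Schulz (2008) |
| 0 (all $r_j=0$) | nonpreemptive policy | means | $O(\sqrt\Delta)$ | von Aspern et al. (2026) |
| unlimited | preemptive policy | distributions | $2$ | Megow and Vredeveld (2014) |
| 0 | hindsight | means, $\Delta$ | $\kappa+1$, tight up to $+1$ | this paper |
| $k$ | hindsight or preemptive policy | means, $\Delta$ | $\Theta(\lambda/H^2)$, tight | this paper |

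Several of our tools have a history. Stochastic policies were compared with the optimum in hindsight by Scharbrodt, Schickinger, and Steger (2006). Geometrically growing time slices, and trade-offs between the competitive ratio and the number of preemptions, go back to Motwani, Phillips, and Torng (1994). Blue, Im, and Lindermayr (2026) bound the number of preemptions logarithmically in a prediction error, and Bridges (2026) studies costly preemption when processing times lie in a known range. Jäger et al. (2022, 2026) shift the geometric grid by a common random offset, the later paper in combination with random machine assignment. Our Cauchy–Schwarz estimate is related to their spectral bounds and to the $\sqrt\alpha$-robustness of Smith's rule under distortion $\alpha$ (Ayalon and Cohen 2026).

In our setting, processing times are unbounded while the number of preemptions is capped. The factor $H^2$ comes from drawing a separate offset for each job. To retain it under release dates, we introduce a waiting rule that is driven by a virtual machine.

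## 2 A Linear Programming Relaxation

The relaxation of Schulz (2008) consists of the inequalities
$$\sum_{j\in S}\mu_j\Big(E[C_j]+\frac{\Delta-1}{2}\mu_j\Big)\ge r_{\min}(S)\,\mu(S)+\frac{\mu(S)^2}{2m}\qquad(S\subseteq N),$$
where $\mu(S):=\sum_{j\in S}\mu_j$ and $r_{\min}(S):=\min_{j\in S}r_j$. Consider one machine and $n$ jobs, released at time 0, that take time $D$ with probability $1/D$ and are negligibly short otherwise. The inequality for $S=N$ demands $\sum_jE[C_j]\ge n^2/2-O(n)$. A policy that first tries every job for an instant achieves $n^2/(2D)+O(n)$. So it is the quadratic term that needs correcting, and the right factor turns out to be $\kappa$.

Throughout, $\|\cdot\|$ is the norm of $L^2(0,\infty)$. The case $\Delta\le1/3$ of the following lemma is the classical bound on the mean difference (Plackett 1947).

**Lemma 1.** *Let $X\ge0$ satisfy $E[X]=1$ and $E[X^2]\le D$, and let $f(s)=\Pr(X>s)$. Then $\|f\|^2\ge1/\kappa$, with equality for some bounded $X$. Moreover, $1\le\kappa\le9D/8$.*

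*Proof.* The case $\Delta=0$ is trivial. For $0<\Delta\le1/3$, let $X^*$ be uniform on $[1-\sqrt{3\Delta},1+\sqrt{3\Delta}]$. For $\Delta\ge1/3$, let $X^*$ be uniform on $[0,3D/2]$ with probability $4/(3D)$, and 0 otherwise. In both cases $X^*$ has mean 1 and second moment $D$, and its survival function $f^*$ satisfies $\|f^*\|^2=1/\kappa$.

The function $f^*$ is obtained by clipping an affine function $A(s)=c-c's$, with $c'>0$, to $[0,1]$. Hence $(f-f^*)(f^*-A)\ge0$ pointwise, and
$$\|f\|^2-\|f^*\|^2\ge2\int f^*(f-f^*)\ge2\int A\,(f-f^*)=c'\,(D-E[X^2])\ge0 .$$
For $\Delta\le1/3$, the bound $\kappa\le9D/8$ holds because $(1-x)(1+3x^2)$ is nonincreasing and equals $8/9$ at $x=1/3$. □

For a vector $v\ge0$ with support $S\neq\emptyset$, define $g_v(s):=\sum_{j\in S}v_j\Pr(P_j>v_js)$.

**Lemma 2.** *Choose a preemptive schedule for every realization, and let $y_j:=E[C_j]-\mu_j/2$. Even if the processing times are dependent,*
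$$\sum_{j\in S}v_jy_j\ge r_{\min}(S)\,v(S)+\frac{\|g_v\|^2}{2m}\tag{1}$$
*for all such $v$, and*
$$\sum_{j\in S}\mu_jy_j\ge r_{\min}(S)\,\mu(S)+\frac{\mu(S)^2}{2\kappa m}\qquad\text{for all nonempty }S\subseteq N.\tag{2}$$

*Proof.* We begin with the standard mean busy time argument (Eastman, Even, and Isaacs 1964; Goemans et al. 2002). Fix a realization $p$. The average time at which $j$ is in process is at most $C_j-p_j/2$. The jobs of a set $S'\subseteq S$ occupy at most $m$ machines at a time, and none before $r_{\min}(S)$. Therefore
$$\sum_{j\in S'}p_j(C_j-p_j/2)\ge r_{\min}(S)\,p(S')+\frac{p(S')^2}{2m}.$$
Apply this to $S_\theta=\{j\in S:v_j/p_j>\theta\}$ and integrate over $\theta>0$, using
$$\int_0^\infty p(S_\theta)^2\,d\theta=\sum_{j,l\in S}\min\{v_jp_l,v_lp_j\}=\int_0^\infty\Big(\sum_{j\in S}v_j\mathbf 1[p_j>v_js]\Big)^2ds.\tag{3}$$
Taking expectations and applying Jensen's inequality gives (1).

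For (2), let $v_j=\mu_j$ on $S$. Then $g_v/\mu(S)$ is the survival function of a mixture of the variables $P_j/\mu_j$. This mixture has mean 1 and second moment at most $D$, so Lemma 1 applies. □

Let $W:=\sum_jw_j\mu_j$ and $Z:=\mathrm{OPT}-W/2$. For the schedules that are optimal in hindsight, $Z=\sum_jw_jy_j$. Put $g:=g_w$ and $\bar g(s):=\sum_jw_j\mathbf 1[\mu_j>w_js]$.

**Corollary 3.** *We have $\|g\|^2\le2mZ$ and $\|\bar g\|^2\le2\kappa mZ$.*

*Proof.* The first bound is (1) with $v=w$. For the second, integrate (2) for the sets $\{j:w_j/\mu_j>\theta\}$ over $\theta>0$, and use (3) with $p=\mu$ and $v=w$. □

## 3 A Nonpreemptive Algorithm

The system (2) is the mean busy time relaxation of a deterministic single-machine problem with processing times $p_j=\mu_j/(\kappa m)$. Its *LP schedule* always processes a released, unfinished job with the largest ratio $w_j/p_j$. Let $t_j(\alpha)$ be the first time at which an $\alpha$-fraction of $j$ is complete in this schedule, and let $M_j=\int_0^1t_j(\alpha)\,d\alpha$. Goemans et al. (2002) proved that the vector $M$ minimizes $\sum_jw_jy_j$ subject to (2). In particular, $\sum_jw_jM_j\le Z$.

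It therefore suffices to run RSOS, which extends an algorithm of Schulz and Skutella (2002), with its virtual machine sped up by the factor $\kappa$. Each job $j$ independently draws a uniform $\alpha_j\in(0,1]$ and a uniformly random machine. At time $t_j(\alpha_j)$ it joins the first-in-first-out queue of that machine.

**Theorem 4.** *This nonpreemptive online policy has expected cost at most $(\kappa+1)\,\mathrm{OPT}$, even if the processing times are arbitrarily dependent.*

*Proof.* We follow the analysis of RSOS. Fix $\alpha_j$ and write $t=t_j(\alpha_j)$. From time $t$ until $C_j$, the machine of $j$ works on $j$ and on jobs ahead of it in the queue. If the LP schedule spends time $x_l$ on a job $l\ne j$ before $t$, then $l$ is such a job with probability $x_l/(mp_l)$. This event is independent of $P_l$. The conditional expectation of $C_j$ is thus at most
$$t+\mu_j+\sum_{l\ne j}\frac{\mu_lx_l}{mp_l}\le(\kappa+1)\,t+\mu_j .$$
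Hence the expected cost is at most $(\kappa+1)Z+W$. As $\kappa+1\ge2$, this is at most $(\kappa+1)\mathrm{OPT}$. □

## 4 An Algorithm with $k$ Preemptions

The algorithm has parameters $a\ge h>0$ and $0<\delta\le1$ that satisfy
$$(k+1)a-h\ge\ln(D/\delta).\tag{4}$$
Put $\varepsilon:=\delta/D$ and $\nu:=e^{a/2}$.

*Pieces.* On arrival, job $j$ independently draws a uniformly random machine and an offset $U_j$ that is uniform on $[0,2h]$. Its *grid* consists of the points
$$\tau_{j,i}:=\varepsilon\mu_j\,e^{2ai-U_j}\qquad(i\in\mathbb Z).$$
The job is interrupted when the processing it has received reaches $\tau_{j,1},\dots,\tau_{j,k}$, unless it is complete by then. This divides it into at most $k+1$ pieces. The $i$-th piece has *key* $\tau_{j,i}/w_j$. The $(k+1)$-st piece runs to completion, even beyond $\tau_{j,k+1}$.

*Gate.* A virtual machine preemptively processes a copy of each job $j$, of length $\mu_j/(\nu m)$ and released at $r_j$. It gives priority to the largest *weight*. Let $\omega(t)$ be the weight of the copy in process at time $t$, with $\omega(t)=0$ if there is none. The gate is open for key $s$ at time $t$ if $s\,\omega(t)\le\nu t$.

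*Dispatching.* A free machine considers the next pieces of its released, unfinished jobs. It starts the one with the smallest key if the gate is open for that key. Otherwise it stays idle for the moment.

We call this policy $k$-SOS. It is online, $k$-preemptive, and nonmigratory.

**Theorem 5.** *Let*
$$\Gamma:=\frac{1+\sqrt{9\delta/8}}{1-\delta/4}\cdot\frac{8\sinh^2(a/2)}{h^2}.$$
*The expected cost of $k$-SOS is at most $(\Gamma+9\nu)\,\mathrm{OPT}$. If all $r_j=0$ and the gate is omitted, it is at most $\Gamma\cdot\mathrm{OPT}$.*

*Proof.* We first deal with the two ends of the grid. By (4), $\tau_{j,k+1}\ge\mu_j/\varepsilon$. Since $(x-\tau)^+\le x^2/(4\tau)$, every $\tau\ge\mu_j/\varepsilon$ satisfies
$$E[(P_j-\tau)^+]\le\frac\delta4\mu_j\qquad\text{and}\qquad E[\min\{P_j,\tau\}]\ge\Big(1-\frac\delta4\Big)\mu_j.\tag{5}$$

Let $\tilde P_j:=\max\{P_j,\varepsilon\mu_j\}$ and $\tilde g(s):=\sum_jw_j\Pr(\tilde P_j>w_js)$. Then $\tilde g(s)\le g(s)+\bar g(s/\varepsilon)$. Corollary 3 and $\varepsilon\kappa\le9\delta/8$ give
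$$\|\tilde g\|\le\big(1+\sqrt{9\delta/8}\big)\sqrt{2mZ}.\tag{6}$$

Write $\lceil x\rceil_j$ and $\lfloor x\rfloor_j$ for $x$ rounded up and down to the grid of $j$. Almost surely $\tau_{j,0}<\varepsilon\mu_j$, so every piece of $j$ that is actually processed has key at most
$$s_j:=\lceil\tilde P_j\rceil_j/w_j\le e^{2a}\tilde P_j/w_j .$$

Now account for the time between $r_j$ and $C_j$ on the machine of $j$:
$$C_j=r_j+P_j+A_j+B_j+L_j .$$
Here $A_j$ is spent on pieces of other jobs that start at or after $r_j$, $B_j$ is spent on a piece that started before $r_j$, and $L_j$ is idle time. We bound these three terms in turn.

*Pieces that overtake $j$.* Every piece counted in $A_j$ has key at most $s_j$. For fixed $s$ and $U_l$, the pieces of job $l$ with key at most $s$ have total length at most $\min\{P_l,\lfloor w_ls\rfloor_l\}$ if $w_ls<\tau_{l,k+1}$, and $P_l$ otherwise. By (5), in both cases the expected length is at most
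$$(1-\delta/4)^{-1}E[\min\{P_l,\lfloor w_ls\rfloor_l\}].$$

For fixed $x>0$, both $\ln(\lceil x\rceil_j/x)$ and $\ln(x/\lfloor x\rfloor_l)$ take values in $[0,2a)$. Because $h\le a$, their densities are at most $1/(2h)$. Job $l$ shares the machine of $j$ with probability $1/m$. Independence therefore yields
$$E[A_j]\le\frac{1}{4h^2m(1-\delta/4)}\int_0^{2a}\!\!\int_0^{2a}\sum_{l\ne j}w_l\,E\Big[\min\Big\{\frac{P_l}{w_l},\,e^{u-v}\frac{\tilde P_j}{w_j}\Big\}\Big]\,du\,dv .$$
For every $c>0$, independence and the Cauchy–Schwarz inequality give
$$\sum_j\sum_{l\ne j}w_jw_l\,E\Big[\min\Big\{\frac{P_l}{w_l},\,c\frac{\tilde P_j}{w_j}\Big\}\Big]\le\int_0^\infty g(s)\,\tilde g(s/c)\,ds\le\sqrt c\,\|g\|\,\|\tilde g\|.$$
The integral of $e^{(u-v)/2}$ over $[0,2a]^2$ equals $16\sinh^2(a/2)$. With Corollary 3 and (6), we obtain $\sum_jw_jE[A_j]\le\Gamma Z$. Since $\Gamma\ge2a^2/h^2\ge2$,
$$\sum_jw_jE[P_j+A_j]\le W+\Gamma Z\le\Gamma\cdot\mathrm{OPT}.\tag{7}$$
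If all $r_j=0$ and there is no gate, then $B_j=L_j=0$. This proves the second claim.

*Idle time.* If the machine is idle at a time $t\in[r_j,C_j)$, then the gate is closed for some key that is at most $s_j$. Hence $L_j\le\Phi(s_j)$, where $\Phi(x)$ is the Lebesgue measure of $T_x:=\{t\ge0:x\,\omega(t)>\nu t\}$.

Any subset of $[0,\infty)$ of measure $\Phi(x)$ satisfies $\int 2t\,dt\ge\Phi(x)^2$. Applying this to $T_x$ and exchanging integrals,
$$\int_0^\infty\frac{\Phi(x)^2}{x^2}\,dx\le\int_0^\infty2t\cdot\frac{\omega(t)}{\nu t}\,dt=\frac{2W}{\nu^2m}.$$
As $\Phi$ is nondecreasing, $\Phi(x)\le\int_x^{ex}\Phi(y)\,dy/y$. Using this at $x=e^{2a}\tilde P_j/w_j$, we find
$$\sum_jw_jE[L_j]\le\int_0^\infty\frac{\Phi(y)}{y}\,\tilde g\big(ye^{-2a-1}\big)\,dy\le\sqrt{\frac{2W}{\nu^2m}}\;e^{a+1/2}\,\|\tilde g\| .$$
We have $e^a=\nu^2$ and $\sqrt{2WZ}\le Z+W/2=\mathrm{OPT}$. Therefore (6) gives
$$\sum_jw_jE[L_j]\le\sqrt{2e}\,\big(1+\sqrt{9/8}\big)\,\nu\,\mathrm{OPT}\le5\nu\,\mathrm{OPT}.\tag{8}$$

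*The piece in process when $j$ arrives.* Write $r=r_j$. Let $F$ be the set of jobs whose virtual copies are complete by time $r$. This set is deterministic, and $\mu(F)\le\nu mr$. The jobs of $F$ thus contribute at most $\mu(F)/m\le\nu r$ to $E[B_j]$.

Suppose instead that the piece is the $i$-th piece of a job $l\notin F$, started at time $t<r$. The copy of $l$ was released and unfinished at $t$, so $\omega(t)\ge w_l$. The gate was open, so $\tau_{l,i}\le\nu r$. The piece therefore has length at most $\nu r$, plus the overflow $(P_l-\tau_{l,k+1})^+$ if $i=k+1$.

To bound the overflow, condition on all random draws of the algorithm. Let $\mathcal E_l$ be the event that the following three conditions hold:

- $l$ is on the machine of $j$;
- $\tau_{l,k+1}\le\nu r$;
- the $(k+1)$-st piece of $l$ would start before $r$ if $P_l$ were replaced by $\infty$.

This event is independent of $P_l$. The actual and the hypothetical run agree until $l$ completes, which has two consequences. First, $\mathcal E_l$ holds whenever the overflow of $l$ arises as above. Second, if $\mathcal E_l$ holds, then $l$ is complete or in process at time $r$ in the actual run. At most one job is in process, so
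$$\sum_l\mathbf 1[\mathcal E_l]\min\{P_l,\tau_{l,k+1}\}\le r+\nu r .$$
By (5) and $\delta\le1$, we have $E[(P_l-\tau_{l,k+1})^+]\le\frac13E[\min\{P_l,\tau_{l,k+1}\}]$. The expected overflow is hence at most $(1+\nu)r/3$.

Altogether, $r_j+E[B_j]\le\big(1+2\nu+\frac{1+\nu}3\big)r_j\le4\nu r_j$. Since $\sum_jw_jr_j\le\mathrm{OPT}$, adding (7) and (8) completes the proof. □

## 5 A Matching Lower Bound

In this section all $n$ jobs have weight 1 and release date 0. They share one distribution on $(0,T]$, with survival function $f$. For an interval $J=(b,b']$, let $q(J):=\Pr(P_j\in J)$ and $x(J):=\int_Jf$. Thus $x(J)$ is the expected amount of processing that a job receives within the range $J$.

We decouple the jobs by charging a price for machine time, as in the Lagrangian relaxation of Whittle (1988).

**Lemma 6.** *Let $\pi\ge0$ be nonincreasing on $[0,\infty)$ with $0<\int\pi<\infty$, and let*
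$$c(J):=\inf_{t\ge0}\{q(J)\,t+x(J)\,\pi(t)\}.$$
*Suppose that $\sum_ic(J_i)\ge\gamma>0$ for every partition of $(0,T]$ into at most $k+1$ such intervals $J_i$. Then, for fixed $m$ and $n\to\infty$, every randomized $k$-preemptive policy has expected cost at least*
$$\Big(\frac{\gamma^2}{2\|f\|^2\int\pi}-o(1)\Big)\,\mathrm{OPT}.$$

*Proof.* Fix $\theta>0$, and let a job pay at rate $\theta\pi(t/\theta)$ when it is in process at time $t$. In every realization, the total payment is at most $m\theta^2\int\pi$.

Fix a job $j$, and condition on the random choices of the policy and on all other processing times. In the run with $P_j=T$, the uninterrupted intervals of $j$ divide $(0,T]$ into at most $k+1$ ranges $J_i$. Let $e_i$ be the time at which range $J_i$ is finished in this run.

For any other value of $P_j$, the run is the same until $j$ completes. So $C_j\ge e_i-T$ if $P_j\in J_i$, and processing within $J_i$ is charged at rate at least $\theta\pi(e_i/\theta)$. The expectation of $C_j$ plus the payment of $j$ is therefore at least
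$$\sum_i\big(q(J_i)\,e_i+x(J_i)\,\theta\pi(e_i/\theta)\big)-T\ge\theta\gamma-T .$$
Summing over $j$ and choosing $\theta=n\gamma/(2m\int\pi)$, we get
$$\sum_jE[C_j]\ge n\theta\gamma-m\theta^2\!\int\!\pi-nT=\frac{n^2\gamma^2}{4m\int\pi}-nT .$$

In hindsight, one can use list scheduling in order of increasing processing times. A job then starts no later than $1/m$ times the total length of its predecessors. Since $E[\min\{P_1,P_2\}]=\|f\|^2$, this gives $\mathrm{OPT}\le n^2\|f\|^2/(2m)+nT$. □

**Theorem 7.** *Let $\Delta>0$ and $m\ge1$. Even on identically distributed unit-weight jobs released at time 0, no randomized $k$-preemptive policy has a guarantee relative to $\mathrm{OPT}$ below*

1. *$\kappa$, if $k=0$;*
2. *$\Psi(\lambda)\cdot\dfrac{\ln D}{\ln D+3}$;*
3. *$\dfrac{\lambda-1}{2(k+1)(k+2)}$.*

*Relative to the best nonanticipative preemptive policy, these bounds hold after division by 2.*

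*Proof.* 1. Let $P_j$ be distributed as $\eta+(1-\eta)X^*$, where $X^*$ is extremal in Lemma 1 and $0<\eta<1$. The only partition consists of one interval, with $q=x=1$. For $\pi(t)=(1-t)^+$, Lemma 6 applies with $\gamma=1$ and gives the bound $1/\|f\|^2$. This tends to $\kappa$ as $\eta\to0$.

2\. Let $Y=1+3\Delta$ and $T=Y^2-1$, and let $f(t)=(1+t)^{-1/2}$ for $0\le t<T$. The mean is $2(Y-1)$ and the second moment is $\frac43(Y-1)^2(Y+2)$. The squared coefficient of variation is thus exactly $\Delta$. Also, $\|f\|^2=2\ln Y$.

Let $\pi(t)=1/\max\{t,1/\sqrt2\}$ for $t\le2\sqrt2\,Y$, and $\pi(t)=0$ afterwards. Then $\int\pi=1+\ln(4Y)$. Checking the three ranges of $t$ shows that
$$t+R\,\pi(t)\ge2\sqrt R\qquad\text{for all }t\ge0\text{ and }2\le R\le2Y^2 .$$

Consider $J=(y^2-1,z^2-1]$ with $1\le y<z\le Y$. We have $x(J)=2(z-y)$ and $q(J)\ge q':=1/y-1/z$. The quotient $R=x(J)/q'=2yz$ lies in $[2,2Y^2]$. Hence
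$$c(J)\ge2q'\sqrt R=4\sqrt2\,\sinh\big(\tfrac12\ln(z/y)\big).$$
Over a partition, the values $\ln(z/y)$ add up to $\ln Y$. By convexity, we may take $\gamma=4\sqrt2\,(k+1)\sinh(\ell/2)$, where $\ell=(\ln Y)/(k+1)$. Lemma 6 gives the bound
$$\frac{8\sinh^2(\ell/2)}{\ell^2}\cdot\frac{\ln Y}{\ln Y+1+\ln4}.$$
The first factor is $\Psi(e^\ell)$. Both factors increase with $Y$, and $Y\ge D$.

3\. Let $b_0=0$ and $b_{i+1}=b_i+\lambda^{2i}$ for $0\le i\le k+1$, and let $T=b_{k+2}$. Set $f=\lambda^{-i}$ on $[b_i,b_{i+1})$, so that $\|f\|^2=k+2$. The mean $\mu$ is at least $T/D$, and therefore $E[P_j^2]\le T\mu\le D\mu^2$.

For $1\le i\le k+1$, the distribution has an atom of mass $q_i=(\lambda-1)\lambda^{-i}$ at $b_i$. Put $x_i=\lambda^i/2$ and
$$\pi(t)=\sum_{i=1}^{k+1}\frac{(1-q_it)^+}{x_i},\qquad\text{so that}\qquad\int\pi=\frac{k+1}{\lambda-1}.$$
A partition has at most $k$ interior cut points. One of the $k+1$ disjoint intervals $[b_i,b_i+\lambda^{2i}/2)$, $1\le i\le k+1$, therefore contains none. For this $i$, the part $J$ containing $b_i$ has $q(J)\ge q_i$ and $x(J)\ge x_i$. Thus $c(J)\ge\inf_t\{q_it+(1-q_it)^+\}=1$, and Lemma 6 applies with $\gamma=1$.

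For the last statement, recall that Round Robin is nonanticipative. For unit weights and no release dates on identical machines, it is within a factor 2 of the optimum in every realization (Motwani, Phillips, and Torng 1994). □

**Corollary 8.**

*(a) For all $k\ge0$ and $\Delta\ge0$, we have $\lambda/(7H^2)\le\rho_0(k,\Delta)\le\rho(k,\Delta)\le70\lambda/H^2$.*

*(b) For all $\Delta\ge0$, we have $\kappa\le\rho_0(0,\Delta)\le\rho(0,\Delta)\le\kappa+1$.*

*(c) Fix $\lambda>1$ and let $\Delta=\lambda^{k+1}-1$. As $k\to\infty$, we have $\rho_0(k,\Delta)\to\Psi(\lambda)$ and $\limsup\rho(k,\Delta)\le\Psi(\lambda)+9\sqrt\lambda$.*

*Proof.* (a) Choose $\delta=1$, $a=1+\ln\lambda$, and $h=H$. Then (4) holds. From $8\sinh^2(a/2)\le2e^a=2e\lambda$ we get $\Gamma\le15\lambda/H^2$. From $H^2\le a^2\le16e^{-2}e^{a/2}$ we get $9\nu\le53\lambda/H^2$. Theorem 5 now gives the upper bound.

The lower bound is trivial for $\lambda\le e$, since $\rho_0\ge1$ and $H\ge1$. Let $\lambda>e$. If $H=k+1$, part 3 of Theorem 7 gives at least $(1-1/e)\lambda/(4H^2)$. If $H=1+\ln\lambda$, part 2 gives at least $(1-1/e)^2\lambda/(2H^2)$. Both exceed $\lambda/(7H^2)$.

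(b) Combine Theorem 4 with part 1 of Theorem 7. For $\Delta=0$ the lower bound is trivial.

(c) Choose $\delta=1/k$ and $a=h=\ln(kD)/k$. Then (4) holds and $a\to\ln\lambda$. Hence $\Gamma\to\Psi(\lambda)$ and $\nu\to\sqrt\lambda$. Part 2 of Theorem 7 supplies the matching lower bound. □

## 6 Concluding Remarks

We have determined, up to an absolute constant, what $k$ preemptions per job can achieve in stochastic online scheduling, and we have shown that the means and $\Delta$ are enough to achieve it. Since $\Psi(\lambda)\sim2\lambda/\ln^2\lambda$ dominates $\sqrt\lambda$, part (c) of Corollary 8 gives the exact leading constant for large $\lambda$ with release dates as well. As $\lambda\to1$, the value $\Psi(\lambda)$ tends to 2, the ratio of Round Robin.

The guarantee $2+\Delta$ itself cannot be carried over to preemptive benchmarks, even nonanticipative ones and even with a different nonpreemptive policy. Take one machine and $n$ unit-weight jobs released at time 0. Let $21n/25$ of them be as in the example of Section 2. The others take time $2D/5$ with probability $7/(4D)$, time $12D/5$ with probability $1/(8D)$, and negligible time otherwise. All jobs have mean 1 and second moment $D$, so every nonpreemptive policy pays at least $n^2/2$.

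A preemptive policy can try each job for an instant, run the jobs of the second type up to $2D/5$, finish the first type, and then finish the rest. It pays
$$\Big(\frac{7}{25}\cdot\frac{3}{50}+\frac{21}{25}\cdot\frac{27}{50}+\frac1{50}\cdot\frac{49}{50}\Big)\frac{n^2}{D}+O(n)=\frac{49\,n^2}{100\,D}+O(n).$$
The ratio tends to $\frac{50}{49}(1+\Delta)$, which exceeds $2+\Delta$ for $\Delta>48$.

Three questions remain open. Against nonanticipative preemptive policies, the best coefficient of $\Delta$ for $k=0$ lies between $50/49$ and $9/8$, and we do not know its value. Nor do we know the exact leading constant of $\rho(k,\Delta)$ for fixed $k\ge1$. Finally, our policies need to know $\Delta$, which RSOS does not, and it would be interesting to determine the price of not knowing it.
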